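# Binned kernel density estimators for non-stationary mixing random fields: total variation approximation and the critical bin width

Claude

*Autonomous unpublished manuscript*

**Abstract** We study binned kernel density estimators, with bandwidth $h$ and bin width $\delta\le h$, for non-stationary random fields on $\mathbb Z^N$. The mixing coefficient $\alpha(m)$ compares one site with all sites at distance at least $m$. We approximate the whole vector of bin counts in the kernel window by independent Poisson variables, in total variation and uniformly in the sample size. If the conditional densities are bounded, the average density is bounded below in the window, and $\alpha(m)=O(m^{-\theta})$ with $\theta>N$, the error is $O\big((h^{2\theta-N}/\delta^N)^{1/(2\theta+2N)}\big)$. For $\delta=h^\beta$ and cubes with at least $h^{-\omega}$ sites, $\omega>1$, this is the exact worst-case order when $1<\beta<2\theta/N-1$. The worst-case error tends to one when $\beta>2\theta/N-1$. With bounded bivariate densities in place of conditional ones, we obtain a bound for coarser bins. In both settings we also prove a Berry–Esseen inequality.

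## 1 Introduction

Spatial measurements are often distorted versions of a stationary signal $(X_i^*)_{i\in\mathbb Z^N}$. Harel, Lenain and Ngatchou-Wandji [12] consider the model

$$X_i=\vartheta(i)+(1+\zeta(i))X_i^*,\tag{1.1}$$

where $\vartheta$ and $\zeta$ are deterministic and the density $f^*$ of $X_i^*$ is to be estimated.

Let the field be observed on a set $I\subset\mathbb Z^N$ of $n$ sites. To save computation, one cuts the real line into half-open bins of length $\delta$ and replaces each value $y$ by a grid point $[y]$, the left end or the midpoint of its bin. With a kernel $K$ and a bandwidth $h$, this gives the binned kernel density estimator (BKDE)

$$\tilde f(x)=\frac1{nh}\sum_{i\in I}K\Big(\frac{x-[X_i]}h\Big),\tag{1.2}$$

for which see Scott and Sheather [19] and Hall and Wand [11].

The main result of [12], Theorem 2 there, states that $\sqrt{nh}(\tilde f(x)-\mathbb E\tilde f(x))$ converges in law to $\mathcal N(0,f^*(x)\|K\|_2^2)$. It assumes $\delta/h\to0$, a summable departure from stationarity, a power-law bandwidth, and mixing conditions adapted to a blocking argument. For the unbinned estimator and stationary mixing data, this limit was obtained by Tran [20] and by Bosq, Merlevède and Peligrad [3]. El Machkouri [9] proved it for all $h\to0$ with $nh\to\infty$, under $\sum m^{2N-1}\alpha(m)<\infty$. He gave a Berry–Esseen type bound for functions of independent fields in [10]. These theorems show that a narrow window hides the dependence, which Hart [13] calls whitening by windowing.

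We prove a stronger form of this effect. Under the assumptions of Section 2, and for bins that are not too fine, all the bin counts in the window are jointly close in total variation to independent Poisson variables. When the non-stationarity is mild, every statistic computed from them therefore behaves as it would for an independent sample from $f^*$. The number of bins and their expected counts may both tend to infinity. For bounded conditional densities and polynomial mixing, we find the critical bin width and the exact worst-case error for coarser power-law bins.

The starting point is Barbour's generator method [1]. Its usual bounds lose the logarithm of the expected count, and Röllin [17] shows that this loss can be real. For independent summands it can be avoided by other methods, see Roos [18]. We avoid it through a dimension-free weak-type inequality for product Poisson laws (Lemma 1). Related inequalities for Euclidean and Gaussian Riesz transforms are proved in [16] and [5]. Our proof treats the discrete case directly, with special functions in the spirit of Burkholder [4]. We also borrow the ordering of sites by distance from Dedecker [7] and [9], a random sign argument from Littlewood [15], and the use of positivity to pass from weak to strong $L^1$ bounds, as in [8].

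Section 2 gives the notation and assumptions. The results are stated in Section 3 and proved in Section 4.

## 2 General assumptions

The set $I$ is an arbitrary finite set. For sites, $|i-j|$ is the maximum norm. For vectors and matrices, $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm. We write $d_{TV}$ for the total variation distance between laws and $\|K\|_V$ for the total variation of $K$. Let $f_i$ be the density of $X_i$ and $\bar f=n^{-1}\sum_{i\in I}f_i$.

Fix $x\in\mathbb R$ and $0<\delta\le h\le1$. Let $J_1,\dots,J_k$ be the bins whose grid points lie in $[x-h,x+h]$, and let $J$ be their union. Then $h\le k\delta\le3h$. Put

$$W=(W_1,\dots,W_k),\qquad W_a=\#\{i\in I:X_i\in J_a\},$$

and let $\pi$ be the product of the Poisson laws with means $\lambda_a=\mathbb EW_a$. If $K$ vanishes outside $[-1,1]$, then $\tilde f(x)$ is a function of $W$.

For $m\ge1$, define

$$\alpha(m)=\max_{i\in I}\ \sup\big\{|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|:\ F\in\sigma(X_i),\ G\in\sigma(X_j:j\in I,\ |j-i|\ge m)\big\}.$$

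Each result uses some of the following assumptions, in which $A,B\ge1$.

**(A1)** Each $f_i$ is at most $B$. For $i\ne j$, the pair $(X_i,X_j)$ has a density at most $B^2$.

**(A2)** The conditional law of each $X_i$ given $(X_j)_{j\in I\setminus\{i\}}$ has a density at most $B$.

**(A3)** $\lambda_a\ge n\delta/B$ for $a=1,\dots,k$. This holds if $\bar f\ge1/B$ on $J$.

**(A4)** $\alpha(m)\le Am^{-\theta}$ for all $m\ge1$, where $\theta>N$.

Assumption (A1) is among the hypotheses of [12], and (A2) implies it. Assumption (A2) holds for any field observed with independent additive noise of bounded density. It also holds for Gaussian fields whose covariance matrices have eigenvalues bounded away from zero. It passes from $X^*$ to $X$ in (1.1) when $\inf|1+\zeta|>0$. No form of stationarity is assumed.

The errors are expressed through

$$\varepsilon(h)=h+\frac1h\sum_{m\ge1}m^{N-1}\min\{h^2,\alpha(m)\},\qquad R=\Big(\frac{h^{2\theta-N}}{\delta^N}\Big)^{1/(2\theta+2N)}.$$

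If $\alpha(m)=o(m^{-2N})$ uniformly in $I$, then $\varepsilon(h)\to0$ as $h\to0$: split the sum at $\eta h^{-1/N}$ and let $\eta\to0$ afterwards. Under (A4), $\varepsilon(h)=O(h^{1-2N/\theta})$.

Positive constants $c,C$ may change from line to line. They may depend on $N,A,B,\theta,K$ and on other fixed parameters, but never on $I$, $h$, $\delta$ or $k$.

## 3 Main results

### 3.1 Approximation in total variation

**Theorem 1** *Assume (A3).*

*(i) Under (A1), with $\epsilon=\min\{1,h\varepsilon(h)/\delta\}$,*
$$d_{TV}(W,\pi)\le C\epsilon\log(e/\epsilon).$$

*(ii) Under (A2) and (A4),*
$$d_{TV}(W,\pi)\le CR.$$

The error in (i) vanishes when $\varepsilon(h)=o(\delta/h)$. Thus, as soon as $\varepsilon(h)\to0$, it allows some bin widths with $\delta/h\to0$. The error in (ii) vanishes when $h^{2\theta/N-1}=o(\delta)$.

**Corollary 1** *Let $W^\circ$ be the count vector of $n$ independent observations with a density $f^*\le B$. Then*
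$$d_{TV}(W,W^\circ)\le d_{TV}(W,\pi)+3Bh+\Big(n\int_J\big(\sqrt{\bar f}-\sqrt{f^*}\big)^2\Big)^{1/2}.\tag{3.1}$$

*Proof.* Let $\pi^\circ$ be the product Poisson law with means $\lambda_a^\circ=\mathbb EW_a^\circ$. Given the total count, $W^\circ$ and $\pi^\circ$ have the same law. Since $d_{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ by [2], we get $d_{TV}(W^\circ,\pi^\circ)\le3Bh$.

The Hellinger affinity of $\pi$ and $\pi^\circ$ is $e^{-H/2}$, where $H=\sum_a(\sqrt{\lambda_a}-\sqrt{\lambda_a^\circ})^2$. Hence $d_{TV}(\pi,\pi^\circ)\le\sqrt H$. The triangle inequality in each $L^2(J_a)$ bounds $\sqrt H$ by the last term of (3.1). ∎

That term is at most $(\int_J\sum_{i}|f_i-f^*|)^{1/2}$. It therefore tends to zero with $h$ under the hypothesis $\sum_i\|f_i-f^*\|_1<\infty$ of [12]. In model (1.1), with $f^*$ Lipschitz, $f^*(x)>0$ and $\inf(1+\zeta)>0$, it is enough that $\sum_{i\in I}(|\vartheta(i)|+|\zeta(i)|)=o(\sqrt{n/h})$.

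The bound (3.1) passes to every function of the counts. This includes the BKDE for all kernels supported in $[-1,1]$ at once, and any choice of a smaller bandwidth made from $W$.

The next theorem shows that the rate $R$ and the restriction on $\delta$ are optimal.

**Theorem 2** *Fix $\theta>0$, $\beta>1$ and $\omega>1$. Let $\delta=h^\beta$, and let $I$ be a cube with $n\ge h^{-\omega}$ sites. Let $D(h)$ be the supremum of $d_{TV}(W,\pi)$ over the fields on $I$ that have uniform marginals on $[x-\frac12,x+\frac12]$, satisfy (A2) with $B=9$, and have $\alpha(m)\le36m^{-\theta}$ for all $m$.*

*(i) If $\beta<2\theta/N-1$, then $cR\le D(h)\le CR$ for all small $h$.*

*(ii) If $\beta>2\theta/N-1$, then $D(h)\to1$ as $h\to0$.*

In particular, $\theta>N$ is necessary for any $\beta>1$ to be admissible. Moreover, no polynomial strong mixing rate gives such a uniform approximation for the unbinned observations in the window.

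Theorem 2 concerns the vector $W$. It applies to a single estimator whenever its $k$ kernel weights are linearly independent over $\mathbb Q$, since $\tilde f(x)$ then determines $W$. The extremal fields depend on $h$. We do not settle the case $\beta=2\theta/N-1$, and we do not claim that Theorem 1(i) is optimal.

### 3.2 Central Limit Theorem

For the normal limit, no lower bound on $\delta$ and no compact support are needed. We allow $\delta=0$, meaning $[y]=y$. Put

$$S=\sqrt{nh}\,\big(\tilde f(x)-\mathbb E\tilde f(x)\big),\qquad \varsigma^2=\frac1h\int K^2\Big(\frac{x-[y]}h\Big)\bar f(y)\,dy,$$

and let $\Phi$ be the standard normal distribution function.

**Theorem 3** *Let $K$ be integrable and of bounded variation. Let $0\le\delta\le h\le1$ and $\varsigma^2\ge1/B$. Then*
$$\sup_z|\mathbb P(S/\varsigma\le z)-\Phi(z)|\le C\big((nh)^{-1/2}+\varepsilon'\big),$$
*where $\varepsilon'=\varepsilon(h)$ under (A1), and $\varepsilon'=h^{(\theta-N)/(\theta+N)}$ under (A2) and (A4).*

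**Corollary 2** *Let $K\ge0$ be a probability density of bounded variation, and let $f^*$ be continuous and positive at $x$. Suppose that $h\to0$, $nh\to\infty$, $\delta/h\to0$ and $\sum_{i\in I}\|f_i-f^*\|_1=o(nh)$. Assume either (A1) with $\varepsilon(h)\to0$, or (A2) and (A4). Then $S$ converges in law to $\mathcal N(0,f^*(x)\|K\|_2^2)$.*

The mixing coefficients of [12] have the form $\zeta_{u,v}\alpha_0(m)$ for sets of sizes $u$ and $v$. Suppose that $\zeta_{u,v}\le\min(u,v)$, the case singled out there, so that $\alpha\le\alpha_0$. For every $m$ and every $\lambda\ge1$,

$$\varepsilon(h)\le h+hm^N+h^{-1/\lambda}\sum_{r\ge m}r^{N-1}\alpha_0(r)^{1/\lambda},$$

and assumption (A3) of [12] makes the right side vanish. In this case Corollary 2 removes the blocking condition (3.8) of [12] and the power-law form of the bandwidth. If $\zeta_{1,v}$ is unbounded, our bounds apply with $\alpha\le\zeta_{1,n}\alpha_0$, and we do not claim to cover all the cases of [12].

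The condition $\alpha(m)=o(m^{-2N})$ is weaker than the mixing condition of [9]. Under (A2), the required exponent drops from $2N$ to any $\theta>N$.

## 4 Proofs

### 4.1 A weak-type inequality for Poisson laws

In this subsection, $\pi$ is any product Poisson law on $\mathbb Z_+^k$ with means $\lambda_a>0$, and all constants are absolute. Norms $\|\cdot\|_p$ refer to $\pi$. With $e_a$ the unit vectors, put

$$\Delta_ag(w)=g(w+e_a)-g(w),\qquad \tau_ag(w)=\frac{w_a}{\lambda_a}g(w-e_a),$$
$$\partial_a=\sqrt{\lambda_a}\,\Delta_a,\qquad \partial_a^*=\sqrt{\lambda_a}\,(\tau_a-1).$$

The operator $\tau_a$ is the adjoint of $g\mapsto g(\cdot+e_a)$, so $\partial_a^*$ is the adjoint of $\partial_a$. For a $k\times k$ matrix field $\sigma$, let $(\partial^*\sigma)_a=\sum_b\partial_b^*\sigma_{ab}$. We denote its rows by $\sigma_{a\cdot}$ and its columns by $\sigma_{\cdot b}$.

**Lemma 1** *Let $u$ be bounded with $\int u\,d\pi=0$. Suppose that $\partial u=\partial^*(\sigma+\sigma')$ for finitely supported matrix fields $\sigma,\sigma'$. Then, for all $y>0$,*
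$$\pi(|u|>y)\le C\big(y^{-1}\|\sigma\|_1+y^{-2}\|\sigma'\|_2^2\big).$$

*Proof.* We use the immigration–death semigroup

$$P_tg(w)=\mathbb Eg(w^{(t)}+Z_s),\qquad s=1-e^{-t}.$$

Here $w^{(t)}$ keeps each point of $w$ independently with probability $e^{-t}$, and $Z_s$ is an independent product Poisson vector with means $s\lambda_a$. The semigroup is self-adjoint, with generator $-\sum_a\partial_a^*\partial_a$. Direct computation gives

$$\partial_aP_t=e^{-t}P_t\partial_a,\qquad P_t\partial_a^*=e^{-t}\partial_a^*P_t,\qquad \partial_a\partial_b^*-\partial_b^*\partial_a=1_{a=b}.$$

The third relation shows that, for a bounded matrix field $F$,

$$\|\partial^*F\|_2^2=\|F\|_2^2+\sum_{a,b,b'}\int\partial_{b'}F_{ab}\,\partial_bF_{ab'}\,d\pi\le\|F\|_2^2+\|\partial F\|_2^2.\tag{4.1}$$

The second gives $P_t\tau_b=(1-e^{-t})P_t+e^{-t}\tau_bP_t$. Hence

$$\tau_bP_tq\le e^tP_t\tau_bq\qquad\text{for }q\ge0.\tag{4.2}$$

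For a function $F$ of $(t,w,a)$, write $\mathcal I[F]=\int_0^\infty\!\int\sum_a\lambda_aF\,d\pi\,dt$. Let $Y$ be a bounded vector function, $Y_t=P_tY$, and let $\Psi$ be of class $C^1$. Differentiating $\int\Psi(Y_t)\,d\pi$ in $t$ gives

$$\int\Psi(Y)\,d\pi-\Psi\Big(\int Yd\pi\Big)=\mathcal I\big[\langle\Delta_a\nabla\Psi(Y_t),\Delta_aY_t\rangle\big].\tag{4.3}$$

By scaling, take $y=1$. Put $D=\|\sigma\|_1+\|\sigma'\|_2^2$ and, with $0/0=0$,

$$q_b=|\sigma_{\cdot b}|^2/|\sigma|,\qquad v=6|\sigma|+\sum_b\tau_bq_b.$$

Then $\|v\|_1=7\|\sigma\|_1$. Let $u_t,v_t,\sigma_t,\sigma_t'$ be the images of $u,v,\sigma,\sigma'$ under $P_t$. We have $\partial u_t=e^{-2t}\partial^*(\sigma_t+\sigma_t')$. By (4.1), and (4.3) with $\Psi=|\cdot|^2$,

$$\int_0^\infty e^{-4t}\|\partial^*\sigma_t'\|_2^2\,dt\le\|\sigma'\|_2^2.\tag{4.4}$$

Define $\Lambda(z)=\min(|z|,z^2)$ and the following sets of triples $(t,w,a)$:

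$$\mathcal E=\{\min(v_t(w),v_t(w+e_a))\le1\},\qquad \mathcal E'=\{v_t(w)>2,\ v_t(w+e_a)\le1\}.$$

Apply (4.3) to $v$ with $\Psi(0)=0$ and $\Psi'(z)=\min(z,2)$. The integrand is nonnegative, and it is at least $\Lambda(\Delta_av_t)$ on $\mathcal E$. On $\mathcal E'$ we have $\Lambda(\Delta_av_t)\ge v_t/2$. Therefore

$$\mathcal I[1_{\mathcal E}\Lambda(\Delta_av_t)]\le CD,\qquad \mathcal I[1_{\mathcal E'}v_t]\le CD.\tag{4.5}$$

*Step 1: $\mathcal I[1_{\{v_t\le2\}}|\Delta_au_t|^2]\le CD$.*

Let $Y=(\sigma,|\sigma|)$, so that $P_t|\sigma|\le|Y_t|\le\sqrt2\,v_t/6$. Put

$$g_t=Y_t/\max(1,|Y_t|),\qquad r_t=Y_t-g_t,$$

and denote their matrix parts by $g_t^\flat$ and $r_t^\flat$. On $\{v_t\le2\}$ we have $|Y_t|\le1/2$ and $r_t=0$.

Take the convex function $\Psi$ with $\Psi(0)=0$ and $\nabla\Psi(Y)=Y/\max(1,|Y|)$. It satisfies $0\le\Psi(Y)\le|Y|$. Since $\langle g_t,r_t\rangle=|r_t|$ and $|g_t|\le1$,

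$$\langle\Delta_bg_t,\Delta_bY_t\rangle(w)\ge|\Delta_bg_t(w)|^2+|r_t(w)|\,\big(1-|g_t(w+e_b)|\big).$$

Put $\Gamma_t(w)=\sum_bw_b|r_t(w-e_b)|$. Then (4.3) and the adjoint property of $\tau_b$ give

$$\int_0^\infty\Big(\|\partial g_t\|_2^2+\frac12\int_{\{v_t\le2\}}\Gamma_t\,d\pi\Big)dt\le\sqrt2\,\|\sigma\|_1.\tag{4.6}$$

Also $\|g_t\|_2^2\le\|Y_t\|_1\le\sqrt2\|\sigma\|_1$. Thus (4.1) yields $\int_0^\infty e^{-4t}\|\partial^*g_t^\flat\|_2^2\,dt\le CD$.

By Cauchy–Schwarz, $|(\sigma_t)_{\cdot b}|^2\le P_t|\sigma|\cdot P_tq_b$. As $r_t$ is $Y_t$ times a number in $[0,1]$, it follows that $|(r_t^\flat)_{\cdot b}|^2\le|r_t|\,P_tq_b$. On $\{v_t\le2\}$, Cauchy–Schwarz and (4.2) now give

$$|\partial^*r_t^\flat(w)|^2=\Big|\sum_b\frac{w_b}{\sqrt{\lambda_b}}(r_t^\flat)_{\cdot b}(w-e_b)\Big|^2\le\Gamma_t(w)\sum_b\tau_bP_tq_b(w)\le2e^t\,\Gamma_t(w).$$

Since $\sigma_t=g_t^\flat+r_t^\flat$, these bounds together with (4.4) and (4.6) prove Step 1.

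*Step 2: $\mathcal I[1_{\mathcal E'}|\Delta_au_t|]\le CD$.*

We first prove an estimate of Hsu–Robbins type [14]. For $z\in\mathbb R^k$, put $x_b=z_b/\sqrt{\lambda_b}$ and $M_s=\sum_bx_b(Z_{s,b}-s\lambda_b)$. Then, for every $\rho>0$,

$$\int_0^\infty\mathbb E\big(|M_s|/s-\rho\big)_+\,ds\le8|z|^2/\rho.\tag{4.7}$$

To see this, split $M_s=M_s'+M_s''$, where $M_s'$ collects the indices with $|x_b|>s\rho$. We have $\mathbb E|M_s'|/s\le2\sum_b\lambda_b|x_b|1_{\{s<|x_b|/\rho\}}$, whose integral is $2|z|^2/\rho$.

For $s\le|z|^2/\rho^2$, use $\mathbb E|M_s''|/s\le|z|/\sqrt s$. This contributes $2|z|^2/\rho$. For larger $s$, use

$$\mathbb E\big(|M_s''|/s-\rho\big)_+\le\frac{\mathbb E(M_s'')^4}{s^4\rho^3}\le\frac{3|z|^4}{s^2\rho^3}+\sum_b\frac{\lambda_bx_b^4}{s^3\rho^3}1_{\{s\ge|x_b|/\rho\}}.$$

This contributes at most $3.5|z|^2/\rho$, and (4.7) follows.

Now let $\eta_{t,a}=1_{\mathcal E'}\operatorname{sign}(\Delta_au_t)$. The quantity to be bounded equals

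$$\int_0^\infty e^{-2t}\sum_a\sqrt{\lambda_a}\int\eta_{t,a}\,(\partial^*\sigma_t+\partial^*\sigma_t')_a\,d\pi\,dt.$$

The part containing $\sigma'$ is at most $\mathcal I[1_{\mathcal E'}]^{1/2}\|\sigma'\|_2\le CD$, by (4.4) and (4.5).

In the other part, the inner integral equals $\int\sum_b\sigma_{ab}P_t\partial_b\eta_{t,a}\,d\pi$. Fix $w$ with $\sigma(w)\ne0$, and take $z=\sigma_{a\cdot}(w)$ and $\rho=\sqrt{\lambda_a}|\sigma(w)|$. Poisson summation by parts gives

$$\sum_b\sigma_{ab}(w)P_t\partial_b\eta_{t,a}(w)=\mathbb E\big[\eta_{t,a}(w^{(t)}+Z_s)M_s/s\big]\le\rho\,P_t|\eta_{t,a}|(w)+\mathbb E\big(|M_s|/s-\rho\big)_+.$$

Since $e^{-2t}dt\le ds$, the estimates (4.7) and (4.5) bound this part by

$$\mathcal I\big[1_{\mathcal E'}P_t|\sigma|\big]+8\int\sum_a\frac{|\sigma_{a\cdot}|^2}{|\sigma|}\,d\pi\le CD.$$

*Step 3: conclusion.*

As $\mathcal E\subset\{v_t\le2\}\cup\mathcal E'$, Steps 1 and 2 give $\mathcal I[1_{\mathcal E}\Lambda(\Delta_au_t)]\le CD$. Apply (4.3) to $(u,v)$ with

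$$\Psi(u,v)=(1-v)_+^2\,\frac{u^2}{1+u^2}.$$

On $\mathbb R\times[0,\infty)$, the gradient of $\Psi$ is bounded and Lipschitz, and it vanishes for $v\ge1$. Also $\Psi(0,\cdot)=0$. Hence, by (4.5),

$$\int\Psi(u,v)\,d\pi\le C\,\mathcal I\big[1_{\mathcal E}\big(\Lambda(\Delta_au_t)+\Lambda(\Delta_av_t)\big)\big]\le CD.$$

Finally, $\pi(|u|>1)\le8\int\Psi(u,v)\,d\pi+\pi(v>1/2)\le CD$. ∎

### 4.2 A covariance inequality

Let $0<\delta\le h\le1$, $k\delta\le3h$ and $L\ge1$. Let $\varphi_1,\dots,\varphi_k$ be Borel functions, at most one of which is nonzero at any point, with $|\varphi_a|\le L$ and $\int|\varphi_a|\le L\delta$. Put $\xi_j=(\varphi_a(X_j))_{a\le k}$ and $\bar\xi_j=\xi_j-\mathbb E\xi_j$.

Fix a site $i$, and list the other sites as $j_1,j_2,\dots$ by non-increasing distance from $i$. Let $\mathcal G_r=\sigma(X_{j_1},\dots,X_{j_r})$. Let $H_r\in\mathbb R_+^k$ be $\mathcal G_{r-1}$-measurable with $|H_r|\le1$. Let $V_r\in\mathbb R^k$ be $\mathcal G_r$-measurable with

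$$|V_r|\le Y_r:=\sum_bH_{r,b}|\xi_{j_r,b}|.$$

Set $\Sigma=\sum_r|\mathbb E\langle\bar\xi_i,V_r\rangle|$ and $\gamma=\min\{1/2,(\theta-N)/(4N)\}$. Constants may depend on $L$.

**Lemma 2** *(i) Under (A1), $\Sigma\le Ch\varepsilon(h)$.*

*(ii) Assume (A2), (A4) and $R\le1$. If $p\in[0,1]$ and $\mathbb E|H_r|^2\le p+L|j_r-i|^Nh$ for all $r$, then $\Sigma\le C\delta R(p+R)^\gamma$.*

*Proof.* For real $m\ge1$, put $U_m=\mathbb E[\bar\xi_i\mid X_j,\ |j-i|\ge m]$. If $|j_r-i|\ge m$, then $\mathbb E\langle\bar\xi_i,V_r\rangle=\mathbb E\langle U_m,V_r\rangle$.

For any $s\in\{-1,1\}^k$ we have $|\langle s,\xi_i\rangle|\le L$. The covariance inequality for bounded variables gives

$$\mathbb E|\langle s,U_m\rangle|=\operatorname{Cov}\big(\langle s,\xi_i\rangle,\operatorname{sign}\langle s,U_m\rangle\big)\le4L\alpha(\lceil m\rceil).$$

Averaging over $s$ and using Khintchine's inequality, we obtain

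$$\mathbb E|U_m|\le C\alpha(\lceil m\rceil).\tag{4.8}$$

(i) A term with $|j_r-i|=m$ is at most $C\alpha(m)$, by (4.8) and $|V_r|\le L$. By (A1) it is also at most $\mathbb E|\bar\xi_i||\xi_{j_r}|\le Ch^2$. There are at most $Cm^{N-1}$ such terms.

(ii) By (A2), every conditional expectation of $\bar\xi_i$ given other sites has norm at most $C\sqrt k\,\delta$. Moreover,

$$\mathbb E[Y_r\mid\mathcal G_{r-1}]\le C\sqrt k\,\delta|H_r|,\qquad \mathbb E[Y_r^2\mid\mathcal G_{r-1}]\le C\delta|H_r|^2.$$

Let $m_*=(h^3\delta)^{-1/(2\theta+2N)}\ge1$. Then

$$m_*^Nh=R,\qquad m_*^{N-\theta}\sqrt{h/\delta}=R^2.\tag{4.9}$$

Conditioning on $\mathcal G_r$ and then on $\mathcal G_{r-1}$ bounds each term by $Ck\delta^2\,\mathbb E|H_r|$. The sites with $|j_r-i|<m_*$ therefore contribute at most $C\delta R(p+R)^{1/2}$.

Next let $m=2^lm_*$ with $l\ge0$, and consider the at most $Cm^N$ sites with $m\le|j_r-i|<2m$. For these sites,

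$$\mathbb E|H_r|^2\le p_l:=\min\{1,C2^{lN}(p+R)\}.$$

Subtracting conditional means shows that their sum $\sum Y_r$ is at most $Cm^N\sqrt k\,\delta+|Z|$. Here $Z$ is a sum of martingale differences, with $\mathbb EZ^2\le Cm^N\delta p_l$. By (4.8), $\mathbb E|U_m|\le Cm^{-\theta}$ and $\mathbb E|U_m|^2\le Cm^{-\theta}\sqrt k\,\delta$. These sites thus contribute at most

$$\mathbb E\Big[|U_m|\sum Y_r\Big]\le C\delta\big(\kappa_l+\sqrt{\kappa_lp_l}\big),\qquad \kappa_l=m^{N-\theta}\sqrt k\le C2^{-l(\theta-N)}R^2.$$

Since $\sqrt{p_l}\le p_l^\gamma\le C2^{l(\theta-N)/4}(p+R)^\gamma$, the sum over $l$ is at most $C\delta R(p+R)^\gamma$. ∎

### 4.3 Proof of Theorem 1

Take $\varphi_a=1_{J_a}$, so that $W=\sum_i\xi_i$. Let $\mu$ be the law of $W$, $u=d\mu/d\pi-1$ and $d=d_{TV}(\mu,\pi)$. The function $u$ is bounded because $\mu$ has finite support. Since $u\ge-1$,

$$d=\int_0^1\pi(u<-y)\,dy.\tag{4.10}$$

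For each $i$, order the other sites as in Section 4.2, and put $W_{i,r}=\sum_{r'<r}\xi_{j_{r'}}$. For bounded $g$,

$$\begin{aligned}\sqrt{\lambda_a}\int g\,\partial_au\,d\pi&=\mathbb E[W_ag(W-e_a)-\lambda_ag(W)]\\&=\sum_i\Big(\mathbb E[\bar\xi_{ia}\,g(W-\xi_i)]-\mathbb E\xi_{ia}\sum_b\mathbb E[\xi_{ib}\Delta_bg(W-\xi_i)]\Big).\end{aligned}$$

Also $g(W-\xi_i)=g(0)+\sum_{r,b}\xi_{j_r,b}\Delta_bg(W_{i,r})$. Hence $\partial u=\partial^*\sigma$, where the finitely supported field $\sigma$ is defined by

$$\sqrt{\lambda_a\lambda_b}\,\sigma_{ab}(w)\pi(w)=\sum_i\Big(\sum_r\mathbb E\big[\bar\xi_{ia}\xi_{j_r,b}1_{\{W_{i,r}=w\}}\big]-\mathbb E\xi_{ia}\,\mathbb E\big[\xi_{ib}1_{\{W-\xi_i=w\}}\big]\Big).$$

For $G\subset\mathbb Z_+^k$, define

$$F_{ab}=1_G\,\frac{n\delta}{B\sqrt{\lambda_a\lambda_b}}\,\frac{\sigma_{ab}}{|\sigma|}.$$

By (A3), $|F|\le1_G$. Furthermore,

$$\frac{n\delta}B\int_G|\sigma|\,d\pi=\sum_i\Big(\sum_r\mathbb E\langle\bar\xi_i,F(W_{i,r})\xi_{j_r}\rangle-\mathbb E\langle\mathbb E\xi_i,F(W-\xi_i)\xi_i\rangle\Big).\tag{4.11}$$

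Lemma 2 applies to the sum over $r$, with $H_{r,b}=|F_{\cdot b}(W_{i,r})|$.

(i) The last expectation in (4.11) is $O(h^2)$. Thus $\|\sigma\|_1\le Ch\varepsilon(h)/\delta$. Lemma 1 and (4.10) give

$$d\le\int_0^1\min(1,C\epsilon/y)\,dy\le C\epsilon\log(e/\epsilon).$$

(ii) We may assume $R\le1$. Note that $h\le R$ by (4.9). The vectors $W_{i,r}$ and $W$ differ only if a site within distance $|j_r-i|$ of $i$ has its value in $J$. Hence

$$\mathbb E|H_r|^2\le\mathbb P(W_{i,r}\in G)\le\mu(G)+C|j_r-i|^Nh.$$

By (A2), the last expectation in (4.11) is at most $Ck\delta^2\,\mathbb P(W-\xi_i\in G)\le C\delta h(\mu(G)+h)$ in absolute value. Lemma 2(ii) therefore gives

$$\int_G|\sigma|\,d\pi\le CR\big(\pi(G)+d+R\big)^\gamma.\tag{4.12}$$

In particular $\|\sigma\|_1\le CR$. As in (i), this yields $d\le CR\log(e/R)\le C\sqrt R$.

To remove the logarithm, take $G=\{|\sigma|>z\}$ in (4.12), with $0<z\le1$. Markov's inequality gives $\pi(G)\le CR/z$, so

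$$T(z):=\int_{\{|\sigma|>z\}}|\sigma|\,d\pi\le CR\big((R/z)^\gamma+R^{\gamma/2}\big).$$

For $0<y\le1$, apply Lemma 1 to the decomposition $\sigma=\sigma1_{\{|\sigma|>y\}}+\sigma1_{\{|\sigma|\le y\}}$. Both $yT(y)$ and $\|\sigma1_{\{|\sigma|\le y\}}\|_2^2$ are at most $\int_0^yT(z)\,dz$. Hence

$$\pi(|u|>y)\le C\big((R/y)^{1+\gamma}+R^{1+\gamma/2}/y\big).$$

Using this in (4.10) for $y\ge R$ gives $d\le CR+CR^{1+\gamma/2}\log(1/R)\le CR$. ∎

### 4.4 Proof of Theorem 2

The upper bound in (i) is Theorem 1(ii), since $1<\beta<2\theta/N-1$ forces $\theta>N$.

Let $W^\circ$ be the count vector of independent uniform observations. The proof of Corollary 1 gives $d_{TV}(W^\circ,\pi)\le3h$, and $h=o(R)$. It therefore suffices to bound $d_{TV}(W,W^\circ)$ from below. Throughout, $h$ is small and $m_*$ is as in (4.9).

*The construction.* Let $1\le Q\le k/2$ be an integer, and let $k'$ be the power of two with $2k'Q\le k<4k'Q$. Choose disjoint sub-windows $J^1,\dots,J^Q$ of $J$, each made of $2k'$ bins. Their common length $\ell$ satisfies $h/(2Q)\le\ell\le3h/Q$.

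Let $\mathsf H$ be the symmetric Sylvester–Hadamard matrix of order $k'$, with entries $\pm1$ and $\mathsf H^2=k'\,\mathrm{Id}$. Define $\psi_q$ to vanish outside $J^q\times J^q$ and to take, on the products of its bins, the values of

$$\begin{pmatrix}\mathsf H&-\mathsf H\\-\mathsf H&\mathsf H\end{pmatrix}.$$

Then $\psi_q$ is symmetric, integrates to zero in each variable, and has operator norm $\ell/\sqrt{k'}$ on $L^2(dy)$. Consequently,

$$\int\Big|\int\psi_q(y,z)s(y)\,dy\Big|\,dz\le\ell^2/\sqrt{k'}\qquad\text{whenever }|s|\le1.\tag{4.13}$$

We shall choose integers $m,r\ge2$, with $M=m^N\le n$, such that

$$m\le m_*,\qquad M\ell\le1/2,\qquad (M\ell)^{r-1}\le1/\sqrt{k'}.\tag{4.14}$$

Put $t=t_0/r^2$, where $t_0\le1$ is a small absolute constant. Cover at least $2^{-N}n$ sites of $I$ by disjoint cubes of side $m$, called blocks. The blocks and the remaining sites are independent, and the remaining sites are uniform. On each block, the joint density on $[x-\frac12,x+\frac12]^M$ is

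$$\prod_{q=1}^Q(1+t\Psi_q),\qquad \Psi_q=1_{\{\nu_q\le r\}}\sum_{i<j}\psi_q(x_i,x_j),\tag{4.15}$$

where $\nu_q$ is the number of coordinates in $J^q$. Each factor lies in $[1/2,3/2]$.

Call the *pattern* the record of which sub-window, if any, contains each coordinate. Under Lebesgue measure and given the pattern, the $\Psi_q$ are independent and centered. This remains true if one coordinate is also given. Thus (4.15) is a probability density with uniform marginals, and the pattern has the same law as for independent data. Changing one coordinate changes at most two factors, so (A2) holds with $B=9$.

*The mixing rate.* Fix a site $i$ in a block. Let $\Psi_q^0$ and $\nu_q^0$ be computed without the coordinate $x_i$. The density (4.15) equals

$$\prod_q(1+t\Psi_q^0)+t\sum_q(\Psi_q-\Psi_q^0)\prod_{q'\ne q}(1+t\Psi_{q'}^0),$$

where

$$\Psi_q-\Psi_q^0=1_{\{\nu_q^0<r\}}\sum_{j\ne i}\psi_q(x_i,x_j)-1_{\{\nu_q^0=r\}}1_{J^q}(x_i)\Psi_q^0.$$

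Integrate the density in $x_i$ against a centered indicator, take absolute values, and integrate the other coordinates. The first product disappears. Each product over $q'\ne q$ has conditional mean one given the pattern and the coordinates in $J^q$. By (4.13), (4.14) and $k'\ge h/(4Q\delta)$,

$$\alpha(1)\le Q\Big(\frac{M\ell^2}{\sqrt{k'}}+\ell(M\ell)^r\Big)\le\frac{2QM\ell^2}{\sqrt{k'}}\le36M\sqrt{h^3\delta}\le36m_*^{-\theta}.$$

Since $\alpha$ is non-increasing and $\alpha(m)=0$, the field belongs to the class defining $D(h)$.

*Part (i).* Here $R$ is a positive power of $h$. Take $Q=1$ and $m=\lfloor m_*\rfloor$, so that $cR\le M\ell\le3R$. Since $k'\le3h^{1-\beta}$, (4.14) holds with a fixed $r$.

Let $\nu$ be the number of observations in $J^1$, and let $\nu_{\mathcal B}$ be their number in block $\mathcal B$. Put

$$p=\sum_{\mathcal B}\binom{\nu_{\mathcal B}}2 1_{\{\nu_{\mathcal B}\le r\}},\qquad z=tp/\nu,$$

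with $z=0$ if $\nu=0$. Since $p\le r\nu/2$, we have $z\le t_0$.

Condition on the pattern and list the $\nu$ observations in random order. Expanding the product over the blocks shows that their density, relative to independent uniform points of $J^1$, is

$$1+\sum_{1\le s\le\nu/2}c_sU_s,\qquad c_1=tp,\qquad 0\le c_s\le(tp)^s/s!.$$

Here $U_s$ is the symmetrization of $\psi_1(y_1,y_2)\cdots\psi_1(y_{2s-1},y_{2s})$ over $y_1,\dots,y_\nu$. It is an average of $\binom\nu{2s}$ orthogonal functions bounded by one. Hence $\|U_s\|_2\le(2s/\nu)^s$, and for small $t_0$,

$$\sum_{s\ge2}c_s\|U_s\|_2\le\sum_{s\ge2}(2ez)^s\le8e^2t_0z.$$

For $\nu\ge2$, we have $\|U_1\|_2\ge1/\nu$. In the expansion of the fourth moment of $U_1$, a term vanishes unless each index in it occurs at least twice, which leaves $O(\nu^4)$ terms. So $\|U_1\|_4\le C/\nu$, and Hölder's inequality gives $\|U_1\|_1\ge c_0/\nu$ with $c_0$ absolute.

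Choose $t_0$ with $8e^2t_0\le c_0/2$, and average over the patterns with a given $\nu$. The resulting density is at $L^1$ distance at least $\frac12c_0\,\mathbb E[z\mid\nu]$ from one. It is a function of the bin counts, and $\nu$ has the same law in both models. Therefore $d_{TV}(W,W^\circ)\ge c\,\mathbb Ez$.

Finally, keep only the blocks with $\nu_{\mathcal B}=2$. By independence, Jensen's inequality and $n\ell\ge1$,

$$\mathbb Ez\ge t\,\frac n{2^NM}\binom M2\frac{\ell^2(1-M\ell)}{2+n\ell}\ge cM\ell\ge cR.$$

*Part (ii).* Now $R$ and $k$ grow like powers of $1/h$. Take

$$r=\lceil\log_2k\rceil+1,\qquad Q=r^5,\qquad m=\lfloor(2\ell)^{-1/N}\rfloor.$$

Then $c\le M\ell\le1/2$ and $M\le Q/h\le\min(n,m_*^N)$, so (4.14) holds.

Put $\psi=\sum_q\psi_q$ and $T=\sum_{i<j}\psi(X_i,X_j)$, where the sum runs over all pairs of sites. This is a function of $W$. For independent data, $T$ has mean zero and variance at most $n^2Q\ell^2$.

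For our field, two sites of the same block have joint density $1+t'\psi$, where

$$t'=t\,\mathbb P\big(\mathrm{Bin}(M-2,\ell)\le r-2\big)\in[t/2,t].$$

Hence $\mathbb ET\ge c\,nMtQ\ell^2\ge c\,ntQ\ell$.

Regard each remaining site as a block of size one. Split $T$ into sums $T_{\mathcal B}$ within blocks and sums $T_{\mathcal B\mathcal B'}$ between two blocks. These are uncorrelated, because $T_{\mathcal B\mathcal B'}$ has conditional mean zero given either block.

The operator norm of $\psi$ is at most $\ell$. So every $g$ with integral zero satisfies

$$\mathbb E\Big(\sum_{i\in\mathcal B}g(X_i)\Big)^2\le2\,\#\mathcal B\int g^2.$$

Applying this once in each variable gives $\mathbb ET_{\mathcal B\mathcal B'}^2\le4\,\#\mathcal B\,\#\mathcal B'\,Q\ell^2$. Also $|T_{\mathcal B}|\le\sum_q\nu_q^2$, and each $\nu_q$ is binomial with mean at most $1/2$. Thus $\mathbb ET_{\mathcal B}^2\le CQ^2$, and $T_{\mathcal B}=0$ for the blocks of size one. Altogether,

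$$\frac{\operatorname{Var}T+n^2Q\ell^2}{(\mathbb ET)^2}\le\frac C{t^2Q}+\frac C{t^2n\ell}\longrightarrow0.$$

By Chebyshev's inequality, the event that $T$ exceeds half of its mean under our field has probability tending to one for that field, and to zero for independent data. ∎

### 4.5 Proofs of Theorem 3 and Corollary 2

Put $\varphi(y)=K((x-[y])/h)$. Summing oscillations over the bins gives

$$\int\big|\varphi(y)-K((x-y)/h)\big|\,dy\le\delta\|K\|_V.\tag{4.16}$$

Hence $\varphi$ and $\varphi^2$ are bounded and have $L^1$ norms $O(h)$. Apply Lemma 2 with $k=1$, $H_r=1$, $p=1$, and $h$ in place of $\delta$. In both cases it gives $\Sigma\le Ch\varepsilon'$.

Define

$$\eta_i=\frac{\varphi(X_i)}{\varsigma\sqrt{nh}},\qquad \bar\eta_i=\eta_i-\mathbb E\eta_i,\qquad Y=\frac S\varsigma=\sum_i\bar\eta_i,\qquad V=\sum_i\eta_i^2.$$

Then $\mathbb EV=1$ and $|\eta_i|\le\rho:=C(nh)^{-1/2}$. We may assume $\rho,\varepsilon'\le1$.

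For a 1-Lipschitz function $g$, expand $g(Y-\eta_i)$ as a constant plus the increments obtained by adding $\eta_{j_1},\eta_{j_2},\dots$ in turn. Lemma 2 gives

$$\sum_i\big|\mathbb E[\bar\eta_i\,g(Y-\eta_i)]\big|\le C\varepsilon'.\tag{4.17}$$

Taking $g(y)=y$ shows that $\mathbb EY^2\le C$. Lemma 2 applied to $\varphi^2$ gives $\operatorname{Var}V\le C/(nh)$.

Now let $g$ be the bounded solution of Stein's equation $g'(y)-yg(y)=1_{\{y\le z\}}-\Phi(z)$. By [6, Lemma 2.3],

$$|g'|\le1,\qquad |yg(y)|\le1,\qquad |(y+w)g(y+w)-yg(y)|\le(|y|+1)|w|.$$

Using (4.17) and $\sum_i(\mathbb E|\eta_i|)^2\le Ch\le C\varepsilon'$, we get

$$\mathbb E[Yg(Y)]=\sum_i\mathbb E\Big[\eta_i^2\int_0^1g'(Y-w\eta_i)\,dw\Big]+O(\varepsilon').$$

Substituting Stein's equation yields

$$\Big|\sum_i\mathbb E\Big[\eta_i^2\int_0^11_{\{Y-w\eta_i\le z\}}\,dw\Big]-\Phi(z)\Big|\le\mathbb E|V-1|+\rho\,\mathbb E[V(|Y|+1)]+C\varepsilon'\le C(\rho+\varepsilon').$$

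The sum on the left lies between $\mathbb E[V1_{\{Y\le z-\rho\}}]$ and $\mathbb E[V1_{\{Y\le z+\rho\}}]$. Replacing $V$ by one costs $O(\rho)$, and $\Phi$ is Lipschitz. This proves Theorem 3.

For Corollary 2, (4.16) shows that removing the binning changes $\varsigma^2$ by $O(\delta/h)$. Replacing $\bar f$ by $f^*$ then changes it by $O(\|\bar f-f^*\|_1/h)=o(1)$. The density $f^*$ is an $L^1$ limit of densities bounded by $B$, so it is essentially bounded. Its continuity at $x$ now gives $\varsigma^2\to f^*(x)\|K\|_2^2>0$, and Theorem 3 applies after enlarging $B$ if necessary. ∎
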